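\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,enumerate,tikz}
\usetikzlibrary{arrows}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\oto}{\leftrightarrow}
\newcommand{\sto}{\mathrel{{\ast}\mkern-7mu\to}}
\newcommand{\ots}{\mathrel{\leftarrow\mkern-7mu{\ast}}}
\newcommand{\cto}{\mathrel{{\circ}\mkern-7mu\to}}
\newcommand{\ctc}{\mathrel{{\circ}\mkern-3mu{-}\mkern-3mu{\circ}}}
\newcommand{\cts}{\mathrel{{\circ}\mkern-3mu{-}\mkern-3mu{\ast}}}
\newcommand{\an}{\mathrm{an}}
\newcommand{\pa}{\mathrm{pa}}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\DMAG}{\mathrm{DMAG}}
\newcommand{\GG}{\mathbb{G}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\Pd}{\bar P}
\newcommand{\prox}{\sqsubset}

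\title{Complete Joint Causal Inference of\\ Direct Causes, Confounders and Cycles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The FCI-JCI algorithm learns a partial ancestral graph from data pooled over several contexts. Its completeness theorem, like later ones for FCI with background knowledge, concerns the edge marks of an ancestral graph. An edge mark does not by itself say whether one variable acts directly on another, or whether the two share a latent cause. We prove completeness for the edges of the causal graph itself. For all four variants of FCI-JCI, with or without cycles, and given any set of edges known to be present, a polynomial-time computation on the output decides whether an arbitrary subgraph is identifiably present, identifiably absent, or not identifiable. When no edges are known in advance, we give closed-form criteria for direct causes, confounders and feedback loops. We extend the result to arbitrary finite experimental designs. We also find its limit: if the targets of an intervention are known exactly, identification is coNP-complete, already for one intervention with three targets.
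\end{abstract}

\noindent\textbf{Keywords:} causal discovery, Joint Causal Inference, completeness, latent confounders, cycles, intervention targets

\section{Introduction}

A scientist who runs a causal discovery algorithm usually wants to know which mechanisms are present in a system. Consider a biologist who measures three proteins $X_1,X_2,X_3$ in untreated cells and under each of two drugs $C_\alpha,C_\beta$. Suppose that $X_1$ and $X_2$ regulate each other, that an unmeasured enzyme acts on $X_1$ and $X_3$, and that the drugs target $X_1$ and $X_3$ (Figure~\ref{fig}(a)). With unlimited data, FCI-JCI returns Figure~\ref{fig}(b). The edges $C_\alpha\to X_2$ and $X_2\oto X_3$ are fully oriented, yet the first drug does not target $X_2$ and the enzyme does not act on it directly. The edge $C_\beta\to X_3$ looks no different, but it belongs to every causal graph that explains the independences. How can she tell these cases apart?

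\begin{figure}[ht]\centering
\begin{tikzpicture}[>=stealth',thick,v/.style={circle,draw,inner sep=1pt,minimum size=20pt}]
\begin{scope}
\node at (-2.3,1.4) {(a)};
\node[v] (a) at (0,1.4) {$C_\alpha$}; \node[v] (b) at (1.8,1.4) {$C_\beta$};
\node[v] (x2) at (-1.8,0) {$X_2$}; \node[v] (x1) at (0,0) {$X_1$}; \node[v] (x3) at (1.8,0) {$X_3$};
\draw[<->] (a)--(b); \draw[->] (a)--(x1); \draw[->] (b)--(x3); \draw[<->] (x1)--(x3);
\draw[->] (x1) to[bend left=20] (x2); \draw[->] (x2) to[bend left=20] (x1);
\end{scope}
\begin{scope}[xshift=6.5cm]
\node at (-2.3,1.4) {(b)};
\node[v] (a) at (0,1.4) {$C_\alpha$}; \node[v] (b) at (1.8,1.4) {$C_\beta$};
\node[v] (x2) at (-1.8,0) {$X_2$}; \node[v] (x1) at (0,0) {$X_1$}; \node[v] (x3) at (1.8,0) {$X_3$};
\draw[<->] (a)--(b); \draw[->] (a)--(x1); \draw[->] (a)--(x2); \draw[->] (b)--(x3);
\draw[<->] (x1)--(x3); \draw[o-o] (x1)--(x2); \draw[<->] (x2) to[bend right=30] (x3);
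\end{scope}
\end{tikzpicture}
\caption{(a) A causal graph. (b) The corresponding output of \texttt{FCI-JCI123}.}\label{fig}
\end{figure}

The Joint Causal Inference (JCI) framework of \citet{JCI} offers two routes. ASD-JCI searches over causal graphs. It is complete for every feature, but becomes impractical at about seven variables. FCI-JCI scales much further, but its completeness theorem covers only edge marks, and only two of its four variants. Later work extended completeness for edge marks to cyclic models \citep{MC20} and to other background knowledge \citep{Andrews,WQZ,WZ26}. For the edges of the causal graph, \citet{JCI} and \citet{MC20} give sufficient conditions. \citet[Appendix B.5]{JCI} leave open whether their condition for intervention targets is complete.

We show that, for subgraphs of the causal graph, the output of FCI-JCI yields in polynomial time every answer that the exhaustive search would give. No further independence tests are needed. The main step is a test for whether a given set of directed and bidirected edges can occur together in a graph that explains the data. We then reduce the question whether an edge can be \emph{missing} to polynomially many instances of that test.

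Section~\ref{sec:bg} fixes notation and recalls the results we use. Section~\ref{sec:main} states the completeness theorem and describes the test. Section~\ref{sec:targets} treats general designs and known targets, and compares with earlier work. Section~\ref{sec:concl} concludes. The longer proofs are in the appendices.

\section{Background}\label{sec:bg}

\subsection{Graphical Causal Modeling}

A \emph{directed mixed graph} (DMG) on a finite set $V$ has directed and bidirected edges and no self-loops. Two nodes may be joined by any subset of $\{a\to b,\ b\to a,\ a\oto b\}$. We identify a DMG with its set of edges, and write $\pa$ and $\an$ for parents and ancestors. Every node is its own ancestor. We call $b$ a \emph{strict ancestor} of $a$ if $b\in\an(a)$ and $a\notin\an(b)$. Nodes joined by a bidirected edge are \emph{spouses}. A \emph{component} is a strongly connected component, and an ADMG is a DMG without directed cycles.

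Data come from a simple structural causal model (SCM), that is, one in which every subset of the structural equations is uniquely solvable. In its graph, directed edges are direct causal relations and bidirected edges are latent confounders. Each $\sigma$-separation in the graph implies the corresponding conditional independence \citep{FM17}, and the SCM is \emph{faithful} if the converse holds. We assume that there is no selection bias.

The following characterization can serve as the definition of $\sigma$-separation (\citealp{FM17}; \citealp[Proposition A.19]{Bongers}). Let $G^{\rm acy}$ contain $a\to b$ if $a$ lies outside the component of $b$ and has a child in it. Let it contain $a\oto b$ if the components of $a$ and $b$ coincide or are joined by a bidirected edge. Then the $\sigma$-separations of $G$ are the $d$-separations of the ADMG $G^{\rm acy}$. We simply say \emph{separation}. Two DMGs are \emph{equivalent} if they have the same separations, and two nodes are \emph{inseparable} if no set of other nodes separates them.

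In an ADMG, two nodes are inseparable iff they are joined by an \emph{inducing path}: a path whose interior nodes are all colliders and ancestors of an endpoint. The graph $\DMAG(G)$ joins each inseparable pair of an ADMG $G$ by one edge. This edge points from ancestor to descendant if one node is an ancestor of the other, and is bidirected otherwise. The graph $\DMAG(G)$ is equivalent to $G$. It is a \emph{directed maximal ancestral graph} (DMAG): an ADMG in which no node is an ancestor of a spouse and no inducing path joins nonadjacent nodes \citep{RS02}.

\subsection{The FCI Algorithm}

FCI outputs a graph with edges $\to,\oto,\cto,\ctc$. A star stands for an arbitrary mark. For such a graph $P$, let $\Pd$ be the DMG obtained by turning each $\cto$ into $\to$ and deleting each $\ctc$. The $\ctc$ edges form the \emph{circle graph}. A \emph{completion} of $P$ is the union of $\Pd$ with an acyclic orientation of the circle graph that has no unshielded colliders.

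\begin{theorem}[\citealp{Zhang08a}]\label{thm:zhang}
Let $Q$ be the output of FCI on the separations of a DMAG $M$.
\begin{enumerate}[(i)]
\item $Q$ has the skeleton of $M$. Its tails and arrowheads are exactly those shared by all DMAGs equivalent to $M$.
\item If $a\sto b\ctc c$ in $Q$, then $a\sto c$ in $Q$.
\item The circle graph is chordal, and every completion of $Q$ is a DMAG equivalent to $M$.
\end{enumerate}
\end{theorem}
Parts (ii) and (iii) are Lemma A.1, Lemma 4.1 and Theorem 2 of that paper. An edge $c\to b$ is \emph{visible} if there is a path $x\sto q_1\oto\dots\oto q_m=c$, $m\ge1$, such that $x$ is nonadjacent to $b$ and $q_j\to b$ for all $j$ \citep{Zhang08b}. In a graph with circles one says \emph{definitely visible}.

\subsection{JCI Assumptions and FCI-JCI}

In JCI, $V$ is the disjoint union of system nodes $I$ and context nodes $K$. There are three optional assumptions on the causal graph:
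\begin{enumerate}
\item there is no edge $i\to k$ with $i\in I$, $k\in K$;
\item there is no edge $i\oto k$ with $i\in I$, $k\in K$;
\item any two context nodes are joined by a bidirected edge and by no directed edge.
\end{enumerate}
The label $J\in\{0,1,12,123\}$ lists the assumptions made, with $0$ for none. After finding the skeleton and the unshielded colliders, FCI-JCI inserts the following \emph{JCI marks}. Each edge between $k\in K$ and $i\in I$ becomes $k\sto i$ if $J=1$, and $k\to i$ if $J\in\{12,123\}$. If $J=123$, all pairs of context nodes are joined by $\oto$. The algorithm then applies the remaining FCI rules.

\begin{theorem}[{\citealp[Section 4.2.6]{JCI}}]\label{thm:old}
For a faithful acyclic SCM whose graph $G$ satisfies $J$, the output of FCI-JCI has the skeleton of $\DMAG(G)$, and its tails and arrowheads occur in $\DMAG(G)$. If $J\in\{0,123\}$, it shows every mark that follows from the conditional independences and $J$.
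\end{theorem}

\section{Identifying the Causal Graph with FCI-JCI}\label{sec:main}

Fix $J$ and a faithful simple SCM whose graph $G_0$ satisfies $J$. Let $P$ be the output of FCI-JCI on its conditional independences. Unless another graph is named, adjacency refers to $P$.

\begin{definition}
A \emph{candidate} is a DMG that is equivalent to $G_0$ and satisfies $J$. For a set of edges $R$, let $\GG(R)$ be the set of candidates that contain $R$. We call $R$ \emph{feasible} if $\GG(R)\neq\emptyset$.
\end{definition}
If the edges in $R$ are known to be present, a feature is \emph{identifiable} when all graphs in $\GG(R)$ agree on it. As in Theorem~\ref{thm:old}, this is identifiability from conditional independences and background knowledge. In the \emph{acyclic setting}, $G_0$ and all candidates must also be acyclic. Our results hold in both settings unless we say otherwise.

\subsection{Soundness and Completeness Results}

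The connected parts of the circle graph of $P$, including isolated nodes, are called \emph{buckets} \citep{JZB}. Let $A(x)$ be the smallest union of buckets that contains $x$ and is closed under taking parents in $\Pd$. This is the set of possible ancestors of $x$. Put $A(x,y)=A(x)\cup A(y)$.

If $c$ causes $b$ and is confounded with it, every edge into $c$ looks like an edge into $b$. The next definition says when this can happen.

\begin{definition}
We call $c$ a \emph{proxy} of $b$, written $c\prox b$, if $P$ contains $c\ctc b$, or $c\cto b$, or an edge $c\to b$ that is not definitely visible. There is one exception: under Assumption 2, a context node is never a proxy of a system node.
\end{definition}

\begin{definition}\label{def:edges}
The edge $a\to b$ is \emph{possible} if $P$ contains $a\to b$, $a\cto b$ or $a\ctc b$. The edge $a\oto b$ is \emph{possible} if $P$ contains it, or $a\prox b$, or $b\prox a$.

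The edge $a\to b$ is \emph{certain} if $P$ contains it, $a$ is not a proxy of $b$, and there is no proxy $c$ of $b$ for which $a\to c$ is possible. The edge $a\oto b$ is \emph{certain} if $P$ contains it and
\begin{enumerate}
\item[(C1)] there is no $c\in A(a,b)$ for which $a\oto c$ and $c\oto b$ are both possible, and
\item[(C2)] $P$ has no bidirected path from $a$ to $b$ inside $A(a,b)$ with two or more edges.
\end{enumerate}
\end{definition}

\begin{theorem}\label{thm:main}
For each $J\in\{0,1,12,123\}$ the following hold.
\begin{enumerate}[(i)]
\item Given $P$, any $R\subseteq G_0$ and any set of edges $F$, one can decide in time polynomial in $|V|$ whether $F$ is contained in all, in none, or in some but not all graphs of $\GG(R)$. In the last case one also obtains a graph of each kind.
\item An edge lies in some candidate iff it is possible. It lies in all candidates iff it is certain.
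\item If cycles are allowed, a set of at least two nodes is a component of some candidate iff it is a clique of the circle graph.
\item An edge of $P$ between $a$ and $b$ has a tail at $a$ iff $a\in\an(b)$ in all candidates. It has an arrowhead at $a$ iff $a\in\an(b)$ in no candidate.
\end{enumerate}
\end{theorem}
\begin{proof}
The set $F$ lies in no graph of $\GG(R)$ iff $R\cup F$ is infeasible, which Proposition~\ref{prop:test} decides. It lies in all of them iff no edge of $F\setminus R$ can be missing, which Proposition~\ref{prop:avoid} decides. Both propositions construct witnesses. This proves (i). Parts (ii) and (iii) are proved in Appendix~\ref{app:closed}, and (iv) follows from Lemma~\ref{lem:P}.
\end{proof}

Parts (i)--(iii) are the main contribution. Part (iv) is obtained on the way, and it makes Theorem~\ref{thm:old} a special case. By (i), we can also decide whether an induced subgraph, or the whole causal graph, is identifiable. By (ii), knowing only that the model is acyclic never helps to identify an edge.

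In Figure~\ref{fig}, $X_1$ and $X_2$ are proxies of each other, so no edge into either is certain, while $C_\beta\to X_3$ is certain. If $X_2$ were not measured, the confounder $X_1\oto X_3$ would be certain too.

\begin{corollary}
Let $J=123$, $k\in K$ and $i\in I$. Then $i$ is identifiably a direct target of $k$ iff $P$ contains $k\to i$ and contains no edge $k\to j$ with $j\prox i$. In particular, the criterion of \citet[Appendix B.5]{JCI} is complete.
\end{corollary}
\begin{proof}
The first claim is Theorem~\ref{thm:main}(ii). Their criterion requires $k\to i$ in $P$. It also requires that, for each $j$ with $k\to j$, any edge $j\ctc i$, $j\cto i$ or $j\to i$ is definitely visible once it is oriented as $j\to i$. This holds if no such $j$ is a proxy of $i$.
\end{proof}

\subsection{Testing a Set of Edges}\label{sec:test}

Edges that are possible one at a time need not be possible together. If $P$ is $a\ctc b\ctc c$, then $a\oto b$ and $b\oto c$ exclude each other. To describe such conflicts we use the consolidated districts of \citet{FM19}.

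\begin{definition}
Let $A$ be a set of nodes closed under ancestors in a DMG $G$. Two nodes of $A$ are \emph{linked} if they are spouses or lie in one component. A \emph{district of $G$ on $A$} is a maximal subset $D\subseteq A$ that is connected by links. Its \emph{family} is $D\cup\pa(D)$. The family of a node is the family of its district.
\end{definition}

Given a set of edges $F$, put $H_0=F\cup\Pd$ and check three conditions in turn.
\begin{enumerate}
\item[(T1)] Every directed edge of $F$ is possible. Moreover, $F$ satisfies Assumption 2 if that is made, and $F$ is acyclic in the acyclic setting.
\item[(T2)] No two nonadjacent nodes $x,y$ lie in a common family of $H_0$ on $A(x,y)$.
\item[(T3)] In each bucket, the components of $F$ can be ordered as $S_1,\dots,S_m$ so that:
\begin{enumerate}[(a)]
\item directed edges of $F$ between different components point forward;
\item if $c\ctc x$ and some $y$ nonadjacent to $x$ lies in the district of $c$ in $H_0$ on $A(x,y)$, then the component of $c$ comes strictly before that of $x$;
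\item each $S_j$, together with its neighbors in $S_1\cup\dots\cup S_{j-1}$, is a clique.
\end{enumerate}
\end{enumerate}
Under (T1), each $A(x,y)$ is closed under ancestors in $H_0$, and each component of $F$ lies in one bucket (Lemma~\ref{lem:bucket}). If all three conditions hold, let $H(F)$ be $H_0$ together with the edges $a\to b$ for which $a\ctc b$ and the component of $a$ comes strictly before that of $b$.

\begin{proposition}\label{prop:test}
$F$ is feasible iff (T1)--(T3) hold, and in that case $H(F)$ is a candidate. The conditions can be checked, and $H(F)$ constructed, in polynomial time.
\end{proposition}
\begin{proof} See Appendix~\ref{app:test}. \end{proof}

\subsection{Testing Whether an Edge Can Be Missing}

An edge between adjacent nodes can be missing only if other edges take over its role. It is enough to try at most three such edges at a time.

\begin{proposition}\label{prop:avoid}
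Let $R$ be feasible, and let $e\notin R$ be an edge between adjacent nodes $a,b$.
\begin{enumerate}[(i)]
\item Let $e$ be $a\to b$. Some graph in $\GG(R)$ lacks $e$ iff $R\cup X$ is feasible for one of the sets
\[X=\{b\to a\},\qquad X=\{a\oto b\},\qquad X=\{a\to c,\ c\to b,\ c\oto b\}\quad(c\ne a,b).\]
\item Let $e$ be $a\oto b$. Some graph in $\GG(R)$ lacks $e$ iff $P$ lacks $e$ or one of the following holds:
\begin{enumerate}
\item[($\alpha$)] $R\cup\{a\oto c,\ c\oto b,\ c\to v\}$ is feasible for some $c\neq a,b$ and $v\in\{a,b\}$;
\item[($\beta$)] $R\cup X$ is feasible for a set $X$ consisting of at most one directed edge into $a$ and at most one into $b$, and $P$ has a bidirected path from $a$ to $b$, with two or more edges, inside $\an_{\Pd\cup X}(\{a,b\})$.
\end{enumerate}
\end{enumerate}
Such a graph can be constructed in polynomial time.
\end{proposition}
\begin{proof} See Appendix~\ref{app:avoid}. \end{proof}

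\section{Discovering Intervention Targets}\label{sec:targets}

\subsection{Arbitrary Experimental Designs}

Faithfulness of the joint distribution restricts the design. It can fail, for example, when one context variable is a function of others. \citet{JCI} then merge context variables or drop contexts, and they list the removal of this restriction as future work. We remove it under Assumptions 1 and 2, for a context $\mathbf C$ with finitely many values.

A \emph{comparison} is a pair $d=\{\mathbf c,\mathbf c'\}$ of context values of positive probability. Put $K_d=\{k:c_k\ne c'_k\}$ and choose any set $\DD$ of comparisons. Following \citet{Kocaoglu} and \citet{Jaber20}, we represent each comparison by a node. Given $G$, let $G^\DD$ have the system subgraph of $G$ and context nodes $\DD$, pairwise joined by $\oto$. It has an edge $d\to i$ whenever $G$ has $k\to i$ for some $k\in K_d$. For disjoint $X,Y,Z\subseteq I$, the Markov property gives
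\begin{align}
X\perp Y\mid Z\cup\DD\ \text{ in }G_0^\DD&\implies X\text{ and }Y\text{ are independent given }Z,\mathbf C,\label{eq:1}\\
X\perp d\mid Z\cup(\DD\setminus\{d\})\ \text{ in }G_0^\DD&\implies X\text{ and }\mathbf C\text{ are independent given }Z\text{ and }\mathbf C\in d.\label{eq:2}
\end{align}
For \eqref{eq:2}, note that on the event $\mathbf C\in d$ the context is a single binary variable, and its coordinates outside $K_d$ are constant.

In place of joint faithfulness, we assume the converses of \eqref{eq:1} and \eqref{eq:2}. This allows any independences and deterministic relations among the context variables. Call $G$ \emph{compatible} if it satisfies Assumptions 1 and 2, and $G^\DD$ has the same separations of these two forms as $G_0^\DD$. The variant \texttt{FCI-JCI123r} returns the output of \texttt{FCI-JCI123} using only queries of these forms \citep[Section 4.2.5]{JCI}. So the output $P$ for $G_0^\DD$ can be computed from the distribution. Let $N_d=\{i\in I:d\to i\text{ in }P\}$ and
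\[U_k=\bigcap_{d:\,k\in K_d}N_d,\]
where an empty intersection is $I$.

\begin{theorem}\label{thm:design}
The system subgraphs of compatible graphs are exactly the system subgraphs of candidates for $P$, so Theorem~\ref{thm:main} applies to them. The edge $k\to i$ lies in some compatible graph iff $i\in U_k$. It lies in all of them iff $U_k$ contains no proxy of $i$ and $\{l\in K_d:i\in U_l\}=\{k\}$ for some $d\in\DD$.
\end{theorem}
\begin{proof} See Appendix~\ref{app:design}. \end{proof}
The last condition is the ``definite defectives'' rule of group testing \citep{ABJ}.

\subsection{Known Intervention Targets}

Knowing \emph{some} targets of an intervention amounts to a set $R$, so Theorem~\ref{thm:main} covers it. The variant \texttt{ASD-JCI123kt} of \citet{JCI} knows \emph{all} targets, and therefore also forbids edges. Unless $\mathrm P=\mathrm{NP}$, our theorem cannot be extended to this variant, even for edge marks.

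\begin{theorem}\label{thm:hard}
Let $J=123$. The input is an ADMG $G_0$ with one context node $k$ that has three children, the output $P$, and two adjacent system nodes $t,w$. Consider the candidates in which $k$ has exactly these children. For each of the features $t\to w$, $t\oto w$ and $t\in\an(w)$, it is coNP-complete to decide whether all these candidates have the feature.
\end{theorem}
\begin{proof} See Appendix~\ref{app:hard}. \end{proof}

\subsection{Related Work}

\subsubsection{Edge Marks}
\citet{Andrews} prove completeness for tiers without confounding between tiers, which covers $J=12$. \citet{BD25} prove soundness when such confounding is allowed. \citet{WQZ} handle knowledge of all marks at chosen nodes, and \citet{VP} give partial results for arbitrary marks. \citet{WZ26} solve the case of known tails and show that the general problem is NP-hard. They even show that it is NP-hard to decide whether two given bidirected edges occur together in an equivalent DMAG. By Proposition~\ref{prop:test}, the corresponding question for causal graphs is easy for any number of edges. The difference is that a bidirected edge of a DMAG also forbids directed paths.

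\subsubsection{Edges of the Causal Graph}
For a single DMAG, \citet{Zhang08b} shows that a directed edge can be confounded iff it is invisible, and \citet{BTT} study when it is direct. \citet{MaCo} and \citet{Perkovic} use completions that start at a chosen node to keep edges invisible. For $J=0$ and acyclic models, our description of possible edges essentially follows from these works. \citet{MC20} extend FCI and FCI-JCI to cyclic models. They give sufficient conditions for the presence and absence of direct causes, and for the absence of confounders and cycles. The last of these contains the ``only if'' half of Theorem~\ref{thm:main}(iii). \citet{Subramani} enumerates the ADMGs of a class. \citet{MH} study the analogous question for local independence graphs, where each class has a greatest element; the example in Section~\ref{sec:test} shows that ours need not. We know of no earlier complete criterion for certain edges in $P$, and of no earlier polynomial-time test for sets of directed and bidirected edges of the causal graph.

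\section{Conclusions and Discussion}\label{sec:concl}

The output of FCI-JCI determines, in polynomial time, exactly which subgraphs of the causal graph are identifiably present or absent. This holds with confounders and cycles, for all four sets of JCI assumptions, and with any required edges. Exact knowledge of intervention targets makes the problem coNP-complete.

The results assume correct independence decisions. With a consistent test, $P$ is correct with probability tending to one, and so are all conclusions drawn from it. The time bounds do not include the skeleton search. We have not treated selection bias, the identifiable presence of long directed paths, or finite-sample accuracy. Theorem~\ref{thm:hard} does not cover exactly known target sets of size at most two.

\appendix

\section{Separations and Families}

An \emph{acyclification} of $G$ is $G^{\rm acy}$ together with any acyclic set of directed edges inside components of $G$. The \emph{moral graph of $G$ on $A$} joins two nodes if they lie in a common family on $A$. A node that lies in only one family has pairwise adjacent neighbors in the moral graph. Deleting it therefore changes no separation among the other nodes.

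\begin{lemma}\label{lem:moral}
Let $G$ be a DMG.
\begin{enumerate}[(i)]
\item For disjoint $X,Y,Z$, the set $Z$ separates $X$ from $Y$ in $G$ iff it does so in the moral graph on $\an(X\cup Y\cup Z)$. Every acyclification is equivalent to $G$.
\item Nodes $a,b$ are inseparable iff both lie in the family of some district $D$ on $\an(\{a,b\})$. In that case $b\in D$ unless $b$ is a strict ancestor of $a$. In particular, $D$ contains $a$ or $b$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) For ADMGs, the first claim is the augmentation criterion of \citet{Richardson03}. Let $G'$ be an acyclification, $W=X\cup Y\cup Z$, $A=\an_G(W)$ and $A'=\an_{G'}(W)\subseteq A$. Going backwards from $W$ shows that every component in $A$ meets $A'$, and that $A'$ contains each node with a child in $A$ outside its own component. Hence the families of $G'$ on $A'$ are the intersections with $A'$ of the families of $G$ on $A$. Also, each node of $A\setminus A'$ lies in only one family. The two moral graphs thus agree on the separation. Taking $G'=G^{\rm acy}$ gives the first claim, and arbitrary $G'$ gives the second.

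(ii) Families grow with $A$, so a common family prevents separation. If there is none, $\an(\{a,b\})\setminus\{a,b\}$ separates the pair. If $b\notin D$, then $b\to d$ for some $d\in D$ outside the component of $b$. Thus $d\in\an(a)\setminus\an(b)$, and $b$ is a strict ancestor of $a$.
\end{proof}

\begin{lemma}\label{lem:harmless}
The following \emph{harmless} additions preserve ancestors, separations and $J$:
\begin{enumerate}[(i)]
\item adding $u\oto v$ when $u,v$ lie in one district on $\an(\{u,v\})$;
\item adding $u\to v$ when $u$ lies in the family of $v$ on $\an(v)$.
\end{enumerate}
So does deleting an edge when adding it back is harmless.
\end{lemma}
\begin{proof}
Ancestors and all families are unchanged, so Lemma~\ref{lem:moral} applies. Assumption 1 depends only on ancestors. Under Assumptions 1 and 2, no district meets both $I$ and $K$. For $J=123$, a context node has no ancestor but itself, so no edge within $K$ is added or deleted.
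\end{proof}

The next lemma adapts the mark change of \citet{ZS05} and \citet{Tian05} to DMGs.

\begin{lemma}\label{lem:swap}
Let a candidate contain $a\to b$ and $a\oto b$, with $b\notin\an(a)$. Add $u\to b$ for each parent $u$ of $a$, add $u\oto b$ for each spouse $u\ne b$ of $a$, and delete $a\to b$. The result is a candidate.
\end{lemma}
\begin{proof}
The additions are harmless. Let $H_1,H_2$ be the graphs before and after the deletion. Fix $W$ and let $A=\an_{H_1}(W)$. Any directed path through $u\to a\to b$ can use $u\to b$ instead, so $\an_{H_2}(W)$ is $A$ or $A\setminus\{a\}$. In the first case the families agree, because of $a\oto b$. In the second case, $a\notin W$ and $b$ is the only child of $a$ in $A$. So $a$ is on no directed cycle and lies in only one family. Since $b$ has inherited the parents and spouses of $a$, the families of $H_2$ are those of $H_1$ with $a$ removed. Lemma~\ref{lem:moral} applies in both cases.
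\end{proof}

\section{Completeness Properties of FCI-JCI}

\subsection{The Structure of the Output}

\citet[Appendix B.3]{JCI} imitate the knowledge $J=123$ by auxiliary nodes. We use the same strategy, with a construction that works for each $J$.

\begin{lemma}\label{lem:P}
\begin{enumerate}[(i)]
\item Two nodes are adjacent iff they are inseparable in the candidates. If their edge has a tail (an arrowhead) at one of them, that node is (is not) an ancestor of the other in every candidate.
\item If $a\sto b\ctc c$ in $P$, then $a\sto c$ in $P$.
\item The circle graph is chordal, and every completion of $P$ is a DMAG and a candidate.
\item Each circle of $P$ is a tail in one candidate DMAG and an arrowhead in another.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Every acyclification $G'$ of a candidate $G$ is a candidate, so the soundness in Theorem~\ref{thm:old} applies to the separations of $G'$. Ancestors in $G'$ are ancestors in $G$. Conversely, if $a\in\an_G(b)$, then $a\in\an_{G'}(b)$ when $a$ is made a parent of the rest of its component. This proves (i); the argument is that of \citet{MC20}.

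(ii)--(iv) Let $M=\DMAG(G_0^{\rm acy})$, which carries the JCI marks. For $J=0,1,12,123$, respectively, let
\[\mathcal T=\emptyset,\qquad\{I\},\qquad\{I,K\},\qquad\{I\}\cup\{\{k\}:k\in K\}.\]
Form $M^+$ by adding, for each $T\in\mathcal T$, two new nodes that are parents of all nodes of $T$.

A new node cannot be a collider. So an inducing path between nonadjacent nodes of $M^+$ would start with $z\to t$, where $z$ is added for $T$ and $t$ is an ancestor of the other endpoint $y\in V\setminus T$. For $T=I$ this contradicts Assumption 1. For $T\subseteq K$ we get $y\in I$, but a collider in $K$ has no neighbor in $I$ on the path, so $y$ is never reached. Hence $M^+$ is a DMAG.

Let $Q$ be the output of FCI for $M^+$. We claim that $Q$ restricted to $V$ is $P$. Orienting unshielded colliders gives $z\sto t$ on all new edges. Within $V$, it gives the unshielded colliders of $M$ and exactly the JCI arrowheads. Applying rule $\mathcal R1$ to $z\sto k\cts i$ for $T\subseteq K$ gives exactly the JCI tails. By soundness, a new node never receives an arrowhead. We check that from now on no rule that involves a new node $z$ changes an edge within $V$.
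\begin{itemize}
\item $\mathcal R1$ orients $b\to c$ if $a\sto b\cts c$ with $a,c$ nonadjacent. For $a=z$ we have $b\in T$ and $c\notin T$, and the mark at $b$ is already a JCI mark.
\item $\mathcal R2$ orients $a\sto c$ from $a\to b\sto c$ or $a\sto b\to c$. Here $b\ne z$.
\item $\mathcal R3$ orients $d\sto b$ from an unshielded collider $a\sto b\ots c$ with $d\cts a$ and $d\cts c$. The circles exclude $a=z$ and $c=z$.
\item $\mathcal R4$ uses a discriminating path $\langle d,\dots,a,b,c\rangle$ with $b\cts c$. This means that $d,c$ are nonadjacent and all nodes strictly between $d$ and $b$ are colliders and parents of $c$. It orients $b\to c$ or $a\oto b\oto c$. If $b=z$, only $z\to c$ is oriented. If $d=z$ and $b\in V$, then $c\notin T$ has a parent in $T$, so $T\subseteq K$ and $c\in I$. The colliders and $b$ then lie in $K$, so $b\to c$ is already oriented.
\item $\mathcal R8$--$\mathcal R10$ turn $a\cto c$ into $a\to c$. They involve only nodes on possibly directed paths from $a$, and such a path cannot enter $z$.
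\end{itemize}
Rules $\mathcal R5$--$\mathcal R7$ concern selection bias and never apply. So on $V$ this run of FCI is a run of FCI-JCI, and the claim follows.

Part (ii) and chordality now follow from Theorem~\ref{thm:zhang}. Induced subgraphs of DMAGs are DMAGs. Two DMAGs are equivalent iff they have the same skeleton and unshielded colliders, and agree on whether $b$ is a collider on each path that is discriminating in both \citep{SR97}. Hence every DMAG equivalent to $M^+$ restricts on $V$ to a DMAG equivalent to $M$. The restriction carries the JCI marks, so it is a candidate. Applying Theorem~\ref{thm:zhang} to $Q$ gives (iii) and (iv).
\end{proof}

By (i), each directed edge of a candidate lies in $\Pd$ or orients a $\ctc$ edge. So every $A(x,y)$ is closed under ancestors in every candidate. We also use a standard property of chordal graphs: the orientation in a completion can follow an ordering of each bucket that starts with any given clique, in any order.

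\begin{lemma}\label{lem:bucket}
\begin{enumerate}[(i)]
\item Nodes of one bucket have the same parents and the same spouses in $\Pd$, and $\Pd$ has no edge inside a bucket.
\item If $v\in A(w)$ lies outside the bucket of $w$, some node in the bucket of $v$ is an ancestor of $w$ in $\Pd$. The directed edges of $\Pd$ form no cycle of buckets. If $v\oto w$ in $P$, then $v\notin A(w)$.
\item In a candidate, no two nonadjacent nodes $x,y$ lie in a common family on $A(x,y)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) By Lemma~\ref{lem:P}(ii), an edge $a\sto b$ propagates along circle paths from $b$. If $a$ were in the same bucket, it would reach a node $a'$ with $a\ctc a'$, which is impossible. If $b\ctc c$ and $\Pd$ had both $a\to b$ and $a\oto c$, a completion with $b\to c$ would not be a DMAG.

(ii) A chain of buckets leads from $v$ to $w$. By (i), each bucket but the last has a node that is a parent of the whole next bucket. These nodes form a directed path to $w$. In the same way, a cycle of buckets gives a directed cycle in $\Pd$, and $v\oto w$ with $v\in A(w)$ gives a spouse of $w$ that is an ancestor of $w$. Neither occurs in a completion.

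(iii) By Lemma~\ref{lem:moral}, the claim says that $A(x,y)\setminus\{x,y\}$ separates $x$ from $y$. So it suffices to prove it for one completion $L$. Suppose it fails. Take a shortest path $x=c_0,\dots,c_n=y$ of $L$ inside $A(x,y)$ whose interior nodes are colliders.

Suppose an interior node $c_j$ lies in the bucket of $x$. If its edge to $c_{j+1}$ were in $\Pd$, then by (i) we could go from $x$ directly to $c_{j+1}$. This contradicts minimality or nonadjacency. So that edge is $y\to c_j$ inside the bucket, and $j=n-1$. By symmetry $j=1$. Then $x\to c_1\leftarrow y$ is an unshielded collider in the circle graph, which is excluded.

Thus no interior node lies in the bucket of $x$ or of $y$. By (i) and (ii), each can be replaced by a node of its own bucket that is an ancestor of $x$ or $y$. The resulting walk contains an inducing path between $x$ and $y$, a contradiction.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:test}}\label{app:test}

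\emph{Necessity.} Let $G\supseteq F$ be a candidate. Condition (T1) follows from Lemma~\ref{lem:P}(i). Order the components of $G$ topologically, and write $a\le b$ if the component of $a$ is not later than that of $b$. Put
\[G^*=G\cup\Pd\cup\{a\to b:\ a\ctc b,\ a\le b\}.\]
Directed cycles of $G^*$ stay within buckets, where all directed edges respect $\le$. So $G^*$ has the same components as $G$.

We claim that $G^*$ and $G$ have the same families on each $A(x,y)$. For a new edge $a\to b$, the pair is inseparable in $G$ and $b$ is not a strict ancestor of $a$. By Lemma~\ref{lem:moral}(ii), $a$ already lies in the family of $b$ on $\an_G(\{a,b\})$. For a new edge $a\oto b$, neither node is an ancestor of the other in $G$, so they already share a district there. This proves the claim. By Lemma~\ref{lem:bucket}(iii),
\begin{equation}\label{eq:star}
\text{no nonadjacent }x,y\text{ lie in a common family of }G^*\text{ on }A(x,y).
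\end{equation}
Since $H_0\subseteq G^*$, this gives (T2).

Order the components of $F$ by $\le$, and break ties by a topological order of the components of $F$. Then (T3a) holds. If (T3b) failed, then $x\le c$. So $G^*$ would contain $x\to c$, contradicting \eqref{eq:star}. The set in (T3c) lies in one family of $G^*$ on $A(s)$, for $s\in S_j$. Since $A(x,y)=A(s)$ for any two of its nodes, it is a clique by \eqref{eq:star}.

\emph{Sufficiency.} Let $H=H(F)$. It has the components of $F$, as does $H_0$. It satisfies $J$ by (T1) and the JCI marks.

First we show that nonadjacent nodes $x,y$ are separable in $H$. Otherwise, by Lemma~\ref{lem:moral}(ii), they lie in the family of a district $D$ on $\an_H(\{x,y\})\subseteq A(x,y)$, and we may assume $y\in D$. The graphs $H$ and $H_0$ have the same links, so $D$ lies within a district of $H_0$ on $A(x,y)$. By (T2), $x\notin D$ and $x$ has no child in $D$ in $H_0$. So $H\setminus H_0$ contains an edge $x\to c$ with $c\in D$. But (T3b) puts $c$ before $x$, a contradiction.

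Refine the order of the components to a linear order on each bucket. By (T3c), this order defines a completion $L$. Let $H'$ be the acyclification of $H$ that has all forward edges inside each component. Then $L\subseteq H'$. Since $H'$ is equivalent to $H$, its inseparable pairs are exactly the adjacent pairs. A directed edge of $H'$ between buckets lies in $\Pd$ by Lemma~\ref{lem:bucket}(i). One inside a bucket joins adjacent nodes and points forward. So $H'$ and $L$ have the same directed edges, and $\DMAG(H')=L$. Hence $H$ is equivalent to the candidate $L$.

\emph{Running time.} Condition (T2) and the constraints in (T3b) need one computation of districts for each nonadjacent pair. For (T3) we use elimination, as in \citet{DT92}. Repeatedly delete a component that could come last among the remaining ones without violating (a)--(c). If all components are deleted, the reverse order of deletion satisfies (T3). Conversely, a valid order stays valid on every subcollection. So if one exists, some component can always be deleted.\qed

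\subsection{Proof of Proposition~\ref{prop:avoid}}\label{app:avoid}

(i) Let $G\in\GG(R)$ lack $a\to b$. We use Lemma~\ref{lem:moral}(ii). If $b$ is a strict ancestor of $a$, then $b$ lies in the family of $a$ on $\an(a)$, and adding $b\to a$ is harmless. Otherwise $a$ lies in the family of the district $D$ of $b$ on $\an(\{a,b\})$. If $a\in D$, adding $a\oto b$ is harmless. If not, $a\to c$ for some $c\in D\setminus\{b\}$. Then $c\notin\an(a)$, so $c$ and $a$ are ancestors of $b$. Adding $c\to b$ and $c\oto b$ is then harmless.

Conversely, let $R\cup X$ be feasible and $H=H(R\cup X)$. For the first $X$, the graph $H$ lacks $a\to b$ by construction. For the second, if $H$ contains $a\to b$, then this edge joins different components, and Lemma~\ref{lem:swap} removes it. For the third, deleting $a\to b$ is harmless.

(ii) If $P$ lacks $a\oto b$, so does $H(R)$. Assume that $P$ contains it. Under ($\alpha$) or ($\beta$), the candidate from Proposition~\ref{prop:test} has a second bidirected path from $a$ to $b$ inside $\an(\{a,b\})$. Deleting $a\oto b$ is then harmless.

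Conversely, let $G\in\GG(R)$ lack $a\oto b$. Neither node is an ancestor of the other, so they share a district on $\an(\{a,b\})$. Adding bidirected edges inside components is harmless. Hence some $H\in\GG(R)$ has a path
\[a=c_0\oto c_1\oto\dots\oto c_n=b,\qquad n\ge2,\]
inside $\an_H(\{a,b\})$. Choose $H$ and the path with $n$ minimal. If $n=2$, then $c_1$ is an ancestor of some $v\in\{a,b\}$. Adding $c_1\to v$ is harmless, so ($\alpha$) holds.

Let $n\ge3$. We may replace $H$ by the larger candidate that Proposition~\ref{prop:test} builds from it. Then, for any adjacent pair not joined by $\oto$ in $P$, one node $u$ is an ancestor of the other node $v$. Suppose that such a pair is consecutive on the path. We may assume that $u$ is an interior node. Indeed, if $u=a$, then $v\notin\an(b)$, so $v\in\an(a)$ and the roles can be exchanged; the case $u=b$ is the same. Let $w$ be the other neighbor of $u$ on the path. Adding $w\oto v$ is harmless and shortens the path, a contradiction. So the whole path is bidirected in $P$.

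By Lemma~\ref{lem:bucket}, each interior node outside the buckets of $a$ and $b$ can be replaced by a node of its bucket in $\an_{\Pd}(\{a,b\})$. An interior node in the bucket of $a$ is not in $A(b)$, so it is an ancestor of $a$. In that case $H$ has an edge $a'\to a$ within this bucket. Put this edge into $X$ and replace all such nodes by $a'$. Do the same for $b$. We obtain a bidirected walk in $P$ whose interior avoids $a$ and $b$, and it contains the path required in ($\beta$).

In all, $O(|V|^2)$ sets $X$ are tried, so the procedure takes polynomial time.\qed

\subsection{Reading off Edges and Cycles}\label{app:closed}

The last step in the next proof is the argument of \citet[Lemma 10]{Zhang08b}.

\begin{lemma}\label{lem:proxy}
\begin{enumerate}[(i)]
\item If, in some candidate, $c\ne b$ lies in the district of $b$ on $A(b)$, then $c\prox b$.
\item Let $c\prox b$, and let $L$ be a completion in which every parent of $c$ in the bucket of $c$ is adjacent to $b$. Then $L$ contains $c\to b$, and $L\cup\{c\oto b\}$ is a candidate.
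\end{enumerate}
\end{lemma}
\begin{proof}
(i) The edge set of the candidate satisfies (T2), so $c$ and $b$ are adjacent. As $c\in A(b)$, Lemma~\ref{lem:bucket}(ii) leaves only $c\ctc b$, $c\cto b$ and $c\to b$. A node $x$ that makes $c\to b$ definitely visible would violate (T2) together with $b$. Under Assumption 2, no district meets both $K$ and $I$.

(ii) The hypothesis excludes $b\to c$, so $L$ contains $c\to b$. Suppose a path $x\sto q_1\oto\dots\oto q_m=c$ makes this edge visible in $L$. If its first edge lies inside a bucket, then $m\ge2$ by hypothesis and $x\oto q_2$, so we may drop $q_1$. Thus we may assume that the path lies in $\Pd$. No $q_j$ lies in the bucket of $b$, since Lemma~\ref{lem:bucket}(i) would give $x\sto b$ or $q_{j-1}\oto b$. So $P$ has $q_j\cto b$ or $q_j\to b$ for each $j$. Rule $\mathcal R1$ gives $q_1\to b$ in $P$, and $\mathcal R4$ gives $q_j\to b$ by induction. Hence $c\to b$ is definitely visible in $P$, contradicting $c\prox b$.

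It remains to show that $L\cup\{c\oto b\}$ has no inducing path between nonadjacent nodes. Such a path uses the new edge, so it has the form $u_m,\dots,u_0=c,b,\dots$ with $m\ge0$. Let $j$ be maximal such that $u_0,\dots,u_j$ are all parents of $b$. If $j<m$, invisibility makes $u_{j+1}$ adjacent to $b$. It is not a parent of $b$. It is not a child either, because $u_{j+1}\sto u_j\to b$. So $u_{j+1}\oto b$. Using this edge, or $u_m\to b$ if $j=m$, gives an inducing path in $L$ with the same endpoints, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
\emph{Edges in some candidate.} For directed edges, use Lemma~\ref{lem:P}(i) and (iii). An edge $a\oto b$ of $P$ lies in every completion. For any other adjacent pair we have $a\in A(b)$ or $b\in A(a)$. Then Lemma~\ref{lem:proxy} applies, with a completion in which the proxy comes first in its bucket.

\emph{Directed edges in all candidates.} Apply Proposition~\ref{prop:avoid}(i) with $R=\emptyset$. The first two sets $X$ are both infeasible iff $P$ contains $a\to b$ and $a$ is not a proxy of $b$. Assume this. If the third set is feasible, then $a\to c$ is possible, and $c\prox b$ by Lemma~\ref{lem:proxy}(i). Conversely, let $a\to c$ be possible and $c\prox b$. Take a completion in which the bucket of $c$ starts with $a,c$ if $a\ctc c$, and with $c$ otherwise. By Lemma~\ref{lem:proxy}(ii), the third set is feasible.

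\emph{Bidirected edges in all candidates.} By Proposition~\ref{prop:avoid}(ii), we may assume that $P$ contains $a\oto b$. Condition ($\alpha$) violates (C1), and ($\beta$) violates (C2). Conversely, suppose that (C1) or (C2) fails. If $c\ctc a$ for some $c$, then $c\prox a$ and $P$ contains $c\oto b$, so Lemma~\ref{lem:proxy}(ii) gives ($\alpha$). The same holds for $b$. So assume that $\{a\}$ and $\{b\}$ are buckets. If (C2) fails, Lemma~\ref{lem:bucket} lets us move the interior nodes of the path into $\an_{\Pd}(\{a,b\})$. This gives ($\beta$) with $X=\emptyset$.

Finally let $c$ violate (C1), say with $c\in A(a)$. Then $c\prox a$ by Lemma~\ref{lem:proxy}(i). We cannot have $b\prox c$, as $b\notin A(a)$. So $P$ contains $c\oto b$, or $c\prox b$. Take a completion $L$ with $c$ first in its bucket, and consider $L\cup\{c\oto a,c\oto b\}$. By Lemma~\ref{lem:proxy}(ii), an inducing path between nonadjacent nodes would have to contain $a\oto c\oto b$. Replacing this part by $a\oto b$ would give such a path in $L$. So the graph is a candidate, and ($\alpha$) holds.
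\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(iii)]
Two nodes of one component are inseparable, and by Lemma~\ref{lem:P}(i) their edge has no arrowhead. Conversely, let $S$ be a clique of the circle graph, and let $L$ be a completion in which $S$ starts its bucket. All nodes of $S$ have the same parents and spouses outside $S$. Add all directed edges within $S$. The resulting graph satisfies $J$ and has $S$ as a component. One of its acyclifications, $L'$, is $L$ together with all bidirected edges within $S$.

Suppose $L'$ has an inducing path between nonadjacent nodes. Contract the part between its first and last node in $S$ to one of these two nodes, choosing an endpoint of the path if there is one. This gives an inducing path in $L$, a contradiction. Hence $\DMAG(L')=L$.
\end{proof}

\section{Proofs for Intervention Targets}

\subsection{Proof of Theorem~\ref{thm:design}}\label{app:design}

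If $G$ is compatible, then $G^\DD$ also gives the output $P$. By Lemma~\ref{lem:P}(iii), both $G^\DD$ and $G_0^\DD$ are equivalent to any completion of $P$. So a graph $G$ satisfying Assumptions 1 and 2 is compatible iff $G^\DD$ is a candidate.

Let $H$ be the system subgraph of a candidate. For $T\subseteq I$, let $\cl_H(T)$ be the set of nodes $i$ whose district on $\an_H(i)$ meets $T$. This set contains $T$, and $\cl_H$ preserves unions. It is idempotent: if $j$ lies in the district of $i$ on $\an_H(i)$, then so does the district of $j$ on $\an_H(j)$.

Attach context nodes $d$ with children $T_d$ to $H$, and join them pairwise by $\oto$. By Lemma~\ref{lem:moral}(ii), $d$ and $i$ are inseparable iff $i\in\cl_H(T_d)$. Enlarging $T_d$ to $\cl_H(T_d)$ is harmless. So this graph is a candidate iff $\cl_H(T_d)=N_d$ for all $d$. Consequently, $H$ and target sets $(T_k)_{k\in K}$ form a compatible graph iff
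\begin{equation}\label{eq:cover}
\bigcup_{k\in K_d}\cl_H(T_k)=N_d\qquad\text{for all }d\in\DD.
\end{equation}
Every solution has $\cl_H(T_k)\subseteq U_k$. Applying this to $G_0$ gives $\bigcup_{k\in K_d}U_k=N_d$. For every $H$, each $N_d$ is closed under $\cl_H$, and hence so is each $U_k$. Thus $T_k=U_k$ solves \eqref{eq:cover} for every $H$. This proves the first two claims.

Let $i\in U_k$. By monotonicity, \eqref{eq:cover} has a solution with $i\notin T_k$ iff it is solved by $T_k=U_k\setminus\{i\}$ and $T_l=U_l$ for $l\ne k$. This happens iff $i\in\cl_H(U_k\setminus\{i\})$, or every $K_d$ that contains $k$ also contains some $l\ne k$ with $i\in U_l$. By Lemma~\ref{lem:proxy}, the first alternative holds for some $H$ iff $U_k$ contains a proxy of $i$.\qed

\subsection{Proof of Theorem~\ref{thm:hard}}\label{app:hard}

A graph without the feature is a certificate for a negative answer. It can be checked in polynomial time by passing to the DMAG of an acyclification and testing equivalence \citep{ARS09}. So the problems lie in coNP. For hardness, let $\varphi$ be a 3-CNF formula.

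\emph{Step 1: a list coloring problem.} Take a new variable $s$. Replace each clause $\ell_1\vee\ell_2\vee\ell_3$ by $(\ell_1\vee\ell_2\vee y)\wedge(\neg y\vee\ell_3\vee s)$, with a new $y$ for each clause. The new formula holds when all variables are true. It can be satisfied with $s$ false iff $\varphi$ is satisfiable.

We build an undirected graph $\Gamma$ with color lists $\Lambda(\cdot)\subseteq\{1,2,3\}$. Each variable is a node with list $\{2,3\}$, where $2$ means true. Each clause is a node $q$ with list $\{1,2,3\}$. Suppose the $\alpha$-th literal of $q$ is false when its variable $v$ has color $\beta$. Choose colors $\alpha=e_0,e_1,\dots,e_m=\beta$, with $m\in\{2,3\}$, such that any three consecutive ones are distinct. Join $q$ to $v$ by a path through new nodes $r_1,\dots,r_m$ with $\Lambda(r_j)=\{e_{j-1},e_j\}$.

If $q$ has color $\alpha$, each $r_j$ must have color $e_j$, which works iff $v$ does not have color $\beta$. Otherwise we can give $r_j$ color $e_{j-1}$ for $j<m$, and $r_m$ a color different from that of $v$. So the path forbids exactly the pair $(\alpha,\beta)$. Proper colorings therefore induce exactly the satisfying assignments.

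Finally add a node $w^*$ with list $\{1,2\}$, joined only to $s$. We know one proper coloring $\chi_0$ of $\Gamma$. A proper coloring with $\chi(w^*)=2$ exists iff $\varphi$ is satisfiable.

\emph{Step 2: the causal graph.} Let $W$ be the node set of $\Gamma$. Add the context node $k$ and system nodes $t_1,t_2,t_3$ and $p_w$ for $w\in W$. For a proper coloring $\chi$, let $G_\chi$ have the edges
\[k\to t_\alpha,\qquad p_w\to w,\qquad t_\alpha\to w\ \ (\alpha\in\Lambda(w)),\qquad t_{\chi(w)}\oto w,\]
and $w\oto w'$ whenever $w,w'$ are distinct and not joined in $\Gamma$. Only the $t_\alpha$ can be interior nodes of inducing paths. So the inducing paths with more than one edge are $k\to t_\alpha\oto w$ and $w\oto t_\alpha\oto w'$. In the latter, $w\oto w'$ is already present because $\chi$ is proper. Hence $\DMAG(G_\chi)$ arises by deleting the edges $t_{\chi(w)}\oto w$ and adding all edges $k\to w$. It does not depend on $\chi$.

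Put $G_0=G_{\chi_0}$, and ask about the pair $t_1,w^*$. The output $P$ is explicit. All edges at $k$ point away from $k$. All edges at $w\in W$ have an arrowhead at $w$, by the unshielded colliders with $p_w$. The remaining marks are circles. Indeed, for an edge $u\to w$ with $u\ne k$, adding $u\oto w$ to the DMAG creates no new inseparable pair, and Lemma~\ref{lem:swap} then removes the only directed path from $u$ to $w$.

\emph{Step 3: $\varphi$ is unsatisfiable.} Let $G$ be a candidate, possibly cyclic, in which the children of $k$ are $t_1,t_2,t_3$. By Lemma~\ref{lem:P}(i), nodes of $W$ have no children. So
\[\an_G(\{k,w\})\subseteq\{k,p_w,w\}\cup\{t_\alpha:\alpha\in\Lambda(w)\}.\]
Since $k$ and $w$ are inseparable, some $t_\alpha$ lies in the district of $w$ on this set. Its only neighbors in the set are $k$ and $w$. Hence $G$ contains $t_\alpha\to w$ and $t_\alpha\oto w$. Put $\chi(w)=\alpha$. Two nodes of the same color are inseparable, so they are not joined in $\Gamma$. Thus $\chi$ is proper, and $\chi(w^*)=1$. So $G$ has all three features.

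\emph{Step 4: $\varphi$ is satisfiable.} Take a proper $\chi$ with $\chi(w^*)=2$. Then $G_\chi$ lacks $t_1\oto w^*$. Adding this edge leaves the DMAG unchanged, because $w^*$ is a spouse of every node of color $1$. Now apply Lemma~\ref{lem:swap} to $t_1\to w^*$. The only edge it adds is $k\to w^*$. Deleting that edge is harmless, because $k\to t_2\to w^*$ and $t_2\oto w^*$. We obtain an acyclic candidate with the correct targets in which $t_1\notin\an(w^*)$. So each of the three features fails in some candidate with the correct targets.\qed

\end{document}
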